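\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\MG}{\mathrm{MG}}
\newcommand{\PAMOO}{\texttt{PAMOO}}
\newcommand{\MGAMOO}{\texttt{MG-AMOO}}
\newcommand{\EW}{\texttt{EW}}

\title{One Inequality for Convex Aligned\\ Multi-Objective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several convex objectives share a minimizer, a gradient method can drive all of their suboptimality gaps to zero together. \citet{kretzu} proved that three such methods do so at rates that do not depend on the number of objectives. Their argument, like the single-objective literature it builds on, analyzes adaptive steps and fixed steps separately. We show that the analysis of the adaptive steps can be dropped. Each method maximizes the same quadratic over a set that contains a fixed gradient step, so one inequality yields the rates of all three, for Lipschitz and for smooth objectives, under exact or approximate alignment. We also replace the proof of their lower bound for equal weights by a one-step computation in the plane, which gives a stronger bound that is tight up to a constant.
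\end{abstract}

\section{Introduction}

Learning systems are often trained on several losses that describe the same goal. Aligned Multi-Objective Optimization (AMOO) models this situation by assuming that the losses have a common minimizer \citep{efroni}. For convex losses, \citet{kretzu} measure progress by the largest suboptimality gap, $\MG$. Their main result (Theorems 2 and 3 there) concerns three methods: \PAMOO, \MGAMOO\ with the Polyak step size, and \MGAMOO\ with gradient descent (GD). After $K$ iterations, each has maximum gap $O(1/\sqrt K)$ on Lipschitz objectives and $O(1/K)$ on smooth ones, however many objectives there are.

The three methods have the same rates, yet the proof splits into cases. It uses four lemmas in an appendix and an imported regret theorem, and the four lemmas are proved again for approximate alignment. Can one argument cover everything?

In this work we show that the argument for fixed-step GD already does. The two adaptive methods choose the step with the best guaranteed progress, so their guarantee is at least that of any fixed step size $\eta$. We can therefore pick $\eta$ inside the proof and never estimate the step that was actually taken. The whole proof is the textbook GD calculation with one comparison inserted. It has no ratios of gaps to gradient norms, no sums of squared gaps and no Cauchy--Schwarz step.

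\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Algorithm & $G$-Lipschitz & $\beta$-smooth\\
\hline
\EW\ with Polyak & $\Theta\big(GD\min\{1,m/\sqrt K\}\big)$ & --\\
\hline
\PAMOO & $\le GD/\sqrt K$ & $\le 2\beta D^2/K$\\
\hline
\MGAMOO\ with Polyak or GD & $\le GD/\sqrt K$ & $\le 2\beta D^2/K$\\
\hline
\end{tabular}
\caption{Worst-case maximum gap of the average of $K$ iterates, for $m$ objectives and initial distance $D$ to a common minimizer.}
\label{tab:main}
\end{table}

Table~\ref{tab:main} lists the bounds. We first treat the Equal-Weights (\EW) baseline (Section~\ref{sec:lower}). We then prove the main theorem (Section~\ref{sec:main}) and extend it to approximate alignment (Section~\ref{sec:approx}). Three statements of \citet{kretzu} need an adjustment: the range of the lower bound, a missing square in the smooth rate, and a boundedness hypothesis for decreasing step sizes. In each case we show that the adjustment is necessary.

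\section{Preliminaries: Aligned Convex Objectives}

Let $f_1,\dots,f_m:\reals^n\to\reals$ be convex, with minimum values $f_i^\star$. They are \emph{aligned} if some point $\x_\star$ satisfies $f_i(\x_\star)=f_i^\star$ for all $i\in[m]$. Until Section~\ref{sec:approx} we assume this and fix any such point. An algorithm starts at $\x_1$ and returns $\bar\x=\frac1K\sum_{k=1}^K\x_k$. We write $D=\norm{\x_1-\x_\star}$, where the norm is Euclidean.

The symbol $\nabla f(\x)$ stands for an arbitrary subgradient. For $G,\beta>0$, we call $f$ \emph{$G$-Lipschitz} if $\norm{\nabla f(\x)}\le G$ for all $\x$, and \emph{$\beta$-smooth} if $f(\y)\le f(\x)+\nabla f(\x)^\top(\y-\x)+\frac\beta2\norm{\y-\x}^2$ for all $\x,\y$.

\begin{lemma}[Standard]\label{lem:smooth}
If $f$ is $\beta$-smooth with minimum $f^\star$, then $\norm{\nabla f(\x)}^2\le2\beta(f(\x)-f^\star)$.
\end{lemma}
\begin{proof}
Take $\y=\x-\nabla f(\x)/\beta$ in the definition and use $f(\y)\ge f^\star$.
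\end{proof}

\paragraph{Additional notation.} The $i$th coordinate vector is $\e_i$ and the all-ones vector is $\mathbf 1$. Inequalities between vectors are entrywise.

\section{Prior Work}

The AMOO setting and \PAMOO\ are due to \citet{efroni}. The maximum-gap formulation, \MGAMOO\ and the convex rates are due to \citet{kretzu}. Stepping toward the most violated of several inequalities goes back to the relaxation method \citep{agmon,motzkin} and its convex extension by \citet{polyak}.

The shortest earlier route to these rates that we know follows \citet{hazankakade}, and it is essentially the one taken by \citet{kretzu}. One substitutes the Polyak step into the distance recursion and finds a decrease of $h_k^2/\norm{\g_k}^2$, where $h_k$ is the gap and $\g_k$ the gradient. One shows that \PAMOO\ achieves this decrease too, by comparing its weights with the Polyak step. One then converts the decrease into rates, using Cauchy--Schwarz in the Lipschitz case. Fixed-step GD need not achieve this decrease, so it requires a second argument. We keep only the second argument, and compare both adaptive methods with the fixed step.

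Other short treatments are also specific to Polyak-type steps. \citet{devanathan} view them as projections onto a set cut out by minorants, and bound the maximum violation by the step length. \citet{orabonadorazio} view them as GD on the squared gap. \citet{gower} handle Lipschitz and smooth losses together by inverting an auxiliary convex function.

Our ingredients are old. That the Polyak step optimizes a one-step bound is its usual motivation, and \PAMOO\ was derived in the same way. The principle that a greedy update inherits the guarantee of a fixed one is familiar in online learning, where \citet{shalev} use it to analyze aggressive relatives of the Perceptron. Our contribution is to use this principle in place of the separate analyses above.

Our lower bound uses the classical zigzag of the relaxation method in a narrow wedge (see \citealp{goffin}). \citet{he} use a similar two-ray trajectory, with conditioning tuned to the horizon, to prove that single-objective Polyak rates are tight.

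\section{The Maximum Gap \& A Tight Lower Bound}\label{sec:lower}

The maximum gap is
\[
\MG(\x):=\max_{i\in[m]}\big(f_i(\x)-f_i^\star\big).
\]
It is a maximum of convex functions and hence convex, so
\begin{equation}\label{eq:jensen}
\MG(\bar\x)\le \frac SK,\qquad\text{where } S:=\sum_{k=1}^K\MG(\x_k).
\end{equation}

The \EW\ baseline runs Polyak's method on the mean $f_{\EW}=\frac1m\sum_i f_i$:
\[
\x_{k+1}=\x_k-\frac{f_{\EW}(\x_k)-f_{\EW}(\x_\star)}{\norm{\nabla f_{\EW}(\x_k)}^2}\,\nabla f_{\EW}(\x_k).
\]
To slow it down, we let $m-1$ copies of one objective outweigh the remaining one.

\begin{theorem}[Lower Bound for \EW]\label{thm:lower}
For all $m\ge2$, $K\ge1$ and $G,D>0$, there are $m$ aligned, convex, $G$-Lipschitz functions on $\reals^2$ and a starting point at distance $D$ from their common minimizer such that \EW\ gives
\[
\MG(\bar\x)\ge GD\,\min\left\{\frac1{\sqrt3},\ \frac{m-1}{3\sqrt K}\right\}.
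\]
\end{theorem}

\begin{proof}
Let $M=\max\{m-1,\sqrt{3K}\}$, and define
\[
f_1(u,v)=G\,\frac{m-1}{M}\,|u|,\qquad f_2(u,v)=\dots=f_m(u,v)=G|v|.
\]
Then $f_{\EW}$ is a positive multiple of $|u|+M|v|$, and the multiple does not affect the step. For $t>0$, one step sends $t(M,\pm1)$ to
\[
t(M,\pm1)-\frac{2tM}{M^2+1}(1,\pm M)=qt\,(M,\mp1),\qquad q:=1-\frac2{M^2+1}>0.
\]
Start at $t(M,1)$ with $t=D/\sqrt{M^2+1}$. The first coordinate of $\x_k$ is then $tMq^{k-1}$. By Bernoulli's inequality $q^{k-1}\ge1-\frac{2(k-1)}{M^2+1}$ and by $M^2\ge3K$, the first coordinate of $\bar\x$ is at least
\[
tM\left(1-\frac{K-1}{M^2+1}\right)\ge\frac{\sqrt3D}{2}\cdot\frac23=\frac D{\sqrt3}.
\]
Hence $\MG(\bar\x)\ge f_1(\bar\x)\ge GD(m-1)/(\sqrt3M)$, which is the claimed bound.
\end{proof}

Section~\ref{sec:proof} shows that \EW\ always has $\MG(\bar\x)\le GD\min\{1,m/\sqrt K\}$, so Theorem~\ref{thm:lower} is tight up to a constant. The bound given by \citet[Theorem~1]{kretzu} is $GD\sqrt{m-1}/(3\sqrt K)$ for $K\le m$. It cannot hold for $K<(m-1)/9$, where it exceeds $GD$. For every other $K$, Theorem~\ref{thm:lower} implies it up to a factor of $\sqrt3$. It also shows that \EW\ can stall for order $m^2$ iterations, and not only for order $m$.

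\section{A Single Analysis for Convex AMOO}\label{sec:main}

We first write the three optimizers in a common form (Section~\ref{sec:form}) and then prove their rates together (Section~\ref{sec:proof}). Section~\ref{sec:online} records the online-learning variants.

\subsection{The Optimizers (\PAMOO\ and \MGAMOO)}\label{sec:form}

At the iterate $\x_k$, collect the gaps and the gradients in
\[
\Delta_k=\big(f_i(\x_k)-f_i^\star\big)_{i\in[m]},\qquad \J_k=\big[\nabla f_1(\x_k)\ \cdots\ \nabla f_m(\x_k)\big].
\]
Let $I(k)$ index a largest entry of $\Delta_k$, let $\g_k=\J_k\e_{I(k)}$, and put
\[
Q_k(\w)=2\w^\top\Delta_k-\norm{\J_k\w}^2 .
\]
Each method updates $\x_{k+1}=\x_k-\J_k\w_k$, where $\w_k$ maximizes $Q_k$ over a subset of $\reals^m_+$.
\begin{itemize}
\item For \PAMOO\ the subset is, by definition, the whole orthant $\reals^m_+$.
\item For \MGAMOO\ with the Polyak step it is the ray $\{t\e_{I(k)}:t\ge0\}$. Indeed, the parabola $Q_k(t\e_{I(k)})=2t\,\MG(\x_k)-t^2\norm{\g_k}^2$ peaks at the Polyak step size $t=\MG(\x_k)/\norm{\g_k}^2$. (If $\g_k=0$, then $\MG(\x_k)=0$ and we take $t=0$.)
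\item For \MGAMOO\ with GD of step size $\eta$ it is the single point $\eta\e_{I(k)}$.
\end{itemize}
All three subsets contain $\eta\e_{I(k)}$, and the proof needs nothing else about them.

\subsection{Convergence}\label{sec:proof}

\begin{theorem}[Convergence of \PAMOO\ and \MGAMOO]\label{thm:main}
Let $f_1,\dots,f_m$ be convex and aligned. For every $K\ge1$, each of the three methods satisfies
\begin{align*}
(1)\quad&\MG(\bar\x)\le\frac{GD}{\sqrt K}&&\text{if every $f_i$ is $G$-Lipschitz,}\\
(2)\quad&\MG(\bar\x)\le\frac{2\beta D^2}{K}&&\text{if every $f_i$ is $\beta$-smooth.}
\end{align*}
Here GD uses $\eta=D/(G\sqrt K)$ in case (1) and $\eta=1/(2\beta)$ in case (2). The other two methods have no step-size parameter.
\end{theorem}

\begin{proof}
Take $\eta$ as in the statement, whichever method is run. Convexity gives $\J_k^\top(\x_k-\x_\star)\ge\Delta_k$. Since $\w_k$ is nonnegative and maximizes $Q_k$ over a set containing $\eta\e_{I(k)}$,
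\begin{equation}\label{eq:key}
\begin{aligned}
\norm{\x_k-\x_\star}^2-\norm{\x_{k+1}-\x_\star}^2
&=2\w_k^\top\J_k^\top(\x_k-\x_\star)-\norm{\J_k\w_k}^2\\
&\ge Q_k(\w_k)\ \ge\ Q_k(\eta\e_{I(k)})\ =\ 2\eta\,\MG(\x_k)-\eta^2\norm{\g_k}^2 .
\end{aligned}
\end{equation}
Summing over $k$ gives
\[
2\eta S\le D^2+\eta^2\sum_{k=1}^K\norm{\g_k}^2 .
\]
The last term is at most $D^2$ in case (1), and at most $\eta S$ in case (2) by Lemma~\ref{lem:smooth}. Either way $\eta S\le D^2$. By \eqref{eq:jensen}, $\MG(\bar\x)\le D^2/(\eta K)$, which is the claim. (If $\eta=0$, then $D=0$ and \eqref{eq:key} keeps every iterate at $\x_\star$.)
\end{proof}

This proves Theorems 2 and 3 of \citet{kretzu}, with constant $1$ where their Theorem~3 has $3/2$. Their smooth bound is printed with $D$ in place of $D^2$. This is a misprint: their proof gives $D^2$, and the unsquared bound fails for $m=K=1$, $f_1(x)=\beta x^2/2$ and $x_1>4$.

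For the two adaptive methods, \eqref{eq:key} holds for every $\eta\ge0$. This gives the upper bounds on \EW\ quoted in Section~\ref{sec:lower}, because \EW\ is the Polyak method for the single objective $f_{\EW}$. Taking $\eta=0$ shows that its iterates stay within distance $D$ of $\x_\star$, so $\MG(\bar\x)\le GD$. Theorem~\ref{thm:main} applied to $f_{\EW}$ gives $\MG(\bar\x)\le m\big(f_{\EW}(\bar\x)-f_{\EW}(\x_\star)\big)\le mGD/\sqrt K$.

\subsection{Online Learners and Decreasing Step Sizes}\label{sec:online}

\MGAMOO\ may also pass the losses $f_{I(k)}$ to an arbitrary online learner. The learner's regret against $\x_\star$ is exactly $S$, so \eqref{eq:jensen} gives $\MG(\bar\x)\le\mathrm{Regret}(K)/K$, as \citet{kretzu} observed.

Their constant $3/2$ arises in this way, from the regret bound for online GD with decreasing step sizes \citep[Theorem~3.1]{hazan}. That bound is for iterates projected onto a bounded set. To cover this variant too, we include its usual derivation.

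\begin{proposition}[Decreasing Step Sizes]\label{prop:ogd}
Let every $f_i$ be $G$-Lipschitz. Let $\mathcal X$ be a closed convex set that contains $\x_1$ and $\x_\star$ and lies within distance $R>0$ of $\x_\star$. If $\x_{k+1}$ is the projection of $\x_k-\eta_k\g_k$ onto $\mathcal X$, with $\eta_k=R/(G\sqrt k)$, then $\MG(\bar\x)\le\frac32GR/\sqrt K$.
\end{proposition}

\begin{proof}
Projection does not increase the distance to $\x_\star$, so the outer inequality in \eqref{eq:key} holds with $\eta=\eta_k$. Divide it by $\eta_k$ and sum, with $1/\eta_0:=0$:
\[
2S\le\sum_{k=1}^K\norm{\x_k-\x_\star}^2\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)+G^2\sum_{k=1}^K\eta_k\le\frac{R^2}{\eta_K}+2GR\sqrt K=3GR\sqrt K.\qedhere
\]
\end{proof}

The case $R=D$ is the bound of \citet{kretzu}, who do not state the projection. Without it, this schedule does not achieve $O(GD/\sqrt K)$ with any absolute constant (Appendix~\ref{app:ogd}). The fixed step in Theorem~\ref{thm:main} needs no projection.

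\section{Relaxing Alignment: $\epsilon$-Approximate AMOO}\label{sec:approx}

Now assume only that some $\x_\epsilon$ has $\MG(\x_\epsilon)\le\epsilon$, and let $D=\norm{\x_1-\x_\epsilon}$. Following \citet{kretzu}, replace $\Delta_k$ by $\Delta_k-\epsilon\mathbf 1$ in $Q_k$. This leaves GD unchanged and makes the Polyak step size $\max\{\MG(\x_k)-\epsilon,0\}/\norm{\g_k}^2$. Their Polyak variant stops and returns $\x_k$ as soon as $\MG(\x_k)<\epsilon$; such an output satisfies the bounds below trivially.

\begin{theorem}[Convergence under Approximate Alignment]\label{thm:approx}
With $\eta$ as in Theorem~\ref{thm:main}, each of the three methods satisfies $\MG(\bar\x)\le GD/\sqrt K+\epsilon$ for $G$-Lipschitz objectives, and $\MG(\bar\x)\le2\beta D^2/K+2\epsilon$ for $\beta$-smooth objectives.
\end{theorem}

\begin{proof}
Convexity gives $\J_k^\top(\x_k-\x_\epsilon)\ge\Delta_k-\epsilon\mathbf 1$. Hence \eqref{eq:key} holds with $\x_\epsilon$ in place of $\x_\star$ and $\MG(\x_k)-\epsilon$ in place of $\MG(\x_k)$. Summing,
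\begin{equation}\label{eq:eps}
2\eta S\le D^2+2\eta K\epsilon+\eta^2\sum_{k=1}^K\norm{\g_k}^2 .
\end{equation}
Bound the last term by $D^2$ or by $\eta S$ as before, and apply \eqref{eq:jensen}. (If $\eta=0$, every iterate equals $\x_\epsilon$.)
\end{proof}

The smooth case also reaches $\epsilon$ in the limit. For $0<\theta<1$, take $\eta=\theta/\beta$ in \eqref{eq:eps}. Lemma~\ref{lem:smooth} bounds the last term by $2\theta\eta S$, so
\[
\MG(\bar\x)\le\frac1{1-\theta}\Big(\epsilon+\frac{\beta D^2}{2\theta K}\Big).
\]
With $\theta=1/(2\sqrt K)$ the right side tends to $\epsilon$. GD must be run with this step size, while for the adaptive methods only the analysis changes. Finally, an online learner's regret against $\x_\epsilon$ is at least $S-K\epsilon$, so it achieves $\MG(\bar\x)\le\mathrm{Regret}(K)/K+\epsilon$.

\section{Conclusions, Limitations \& Future Work}

\PAMOO, the Polyak step and GD maximize one quadratic over an orthant, a ray and a point. Because these sets are nested, the analysis of the point covers all three methods. The same proof applies to any nonnegative weights with $Q_k(\w_k)\ge Q_k(\eta\e_{I(k)})$. For example, \PAMOO's inner problem may be solved inexactly by any ascent method started at the Polyak weights.

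The argument discards whatever the adaptive methods gain over a fixed step, so it does not explain the empirical advantage of \PAMOO\ reported by \citet{kretzu}. Like theirs, it assumes convexity, exact gradients and known optimal values. It would be useful to know how far the comparison extends when the gaps are only estimated.

\appendix

\section{Decreasing Step Sizes Without Projection}\label{app:ogd}

None of the proofs above uses this appendix. It shows that the projection in Proposition~\ref{prop:ogd} cannot be omitted. The corresponding failure for adversarial regret is known \citep[Section~5.2]{orabona}, and we check that alignment does not prevent it. The construction spends a fresh coordinate on each early step, a standard device in lower bounds \citep{nemirovski}.

\begin{proposition}
For every $C>0$ there are a horizon $K$ and an aligned convex instance with $G=D=1$ on which the iteration $\x_{k+1}=\x_k-\g_k/\sqrt k$ gives $\MG(\bar\x)>C/\sqrt K$.
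\end{proposition}

\begin{proof}
For $N\ge2$, define $r>0$ by
\[
r^2=\sum_{k=1}^N\Big(\frac1{\sqrt k}-\frac1{\sqrt N}\Big)^2\ \ge\ \ln N-3,
\]
where the inequality uses $\sum_{k\le N}k^{-1/2}\le2\sqrt N$. Fix $N$ with $r^2>8C$. Let $\delta=r/(4\sqrt K)$, with $K>N$ so large that $\delta(1+r)<1/\sqrt N$. On $\reals^N$ take
\[
f_i(\x)=\max\{\e_i^\top\x,0\}\quad(i\in[N]),\qquad f_{N+1}(\x)=\delta\norm{\x},\qquad \x_1=\mathbf 1/\sqrt N .
\]
These functions are convex and $1$-Lipschitz. Their only common minimizer is $0$, so $D=1$.

At each step $k\le N$, the largest gap is $1/\sqrt N$ and belongs to a coordinate not yet changed, which the step lowers to $1/\sqrt N-1/\sqrt k\le0$. Indeed, by induction the changed coordinates have gap $0$, and $\norm{\x_k}\le1+r$, so that $f_{N+1}(\x_k)<1/\sqrt N$. Thus $\x_{N+1}=r\mathbf u$ for a unit vector $\mathbf u\le0$.

On the open ray through $\mathbf u$, only $f_{N+1}$ has a positive gap, and its gradient is $\delta\mathbf u$. The remaining steps therefore move along this ray, by a total of at most $2\delta\sqrt K=r/2$. Hence $\mathbf u^\top\x_k\ge r/2$ for $N<k\le K$, and
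\[
\sqrt K\,\MG(\bar\x)\ge\sqrt K\,\delta\,\mathbf u^\top\bar\x\ge\frac r4\cdot\frac{(K-N)r/2-N(1+r)}{K}.
\]
As $K\to\infty$, the right side tends to $r^2/8>C$.
\end{proof}

\end{document}
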